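# A Short Proof of Exact Penalization for Cardinality and Rank Constraints via Truncation

Claude

*Autonomous unpublished manuscript*

**Abstract**

Lu, Li and Xiang proved that partial regularizers are exact penalties for a class of cardinality and rank constrained problems. We give a single short proof of their global and local theorems, for vectors and matrices, with the same penalty thresholds. The proof compares each point with its truncation and needs no auxiliary optimization problem. Their verifiable form of the rank theorem was obtained from the theory of unitarily invariant norms and a perturbation inequality for concave functions of singular values. We obtain it by counting dimensions, which also removes the norm and concavity assumptions on the regularizer. Beyond elementary linear algebra, only the existence of the singular value decomposition is used.

**Keywords:** exact penalty, partial regularization, cardinality constraint, rank constraint, truncation.

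**AMS subject classifications:** 15A18, 90C26, 90C30

## 1 Introduction

Sparse regression, compressed sensing and matrix completion all ask for a solution with few nonzero entries or with small rank. The standard models are

$$\min\{f(x):\ \|x\|_0\le s,\ x\in S\}, \tag{1}$$

$$\min\{g(X):\ \operatorname{rank}(X)\le r,\ X\in\mathcal X\}, \tag{2}$$

where $s,r\ge0$ are integers, $S\subseteq\mathbb R^n$, $\mathcal X\subseteq\mathbb R^{m\times n}$, and $f,g$ take values in $\mathbb R\cup\{\infty\}$. Partial regularization (e.g., see [5, 6, 10]) replaces the hard constraint by a charge on the trailing entries or singular values. Given a regularizer $\phi$, such as $\ell_1$, $\ell_p$, Log, Capped-$\ell_1$, MCP or SCAD, it leads to

$$\min_{x\in S}\ f(x)+\lambda\sum_{i=s+1}^n\phi(|x|_{[i]}), \tag{3}$$

$$\min_{X\in\mathcal X}\ g(X)+\lambda\sum_{i=r+1}^q\phi(\sigma_i(X)),\qquad q=\min(m,n). \tag{4}$$

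Lu, Li and Xiang [11] proved that these penalties are exact. They assume that the objective is $L$-Lipschitz with respect to the distance-like function induced by $\phi$, and that the constraint set contains a best sparse or low-rank approximation of each of its points. The constrained and penalized problems then have the same global minimizers for $\lambda>L$. Global and local minimizers of the constrained problem are retained for $\lambda\ge L$.

Earlier, Bi and Pan [2] treated (4) with $\phi(t)=t$ by means of error bounds, and Liu et al. [9] treated $\phi(t)=t^p$ on a semidefinite box. Qian, Pan and Liu [14] extended both to further constraint sets. These results concern particular regularizers and objectives that are Lipschitz in a norm, so they do not contain the theorems of [11]. Exactness at d-stationary points is studied in [15]. The proof in [11] is the only one we know at its level of generality.

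That proof has three layers. First come two abstract penalty theorems, one global and one local. Next, these are applied separately to vectors and to matrices. For matrices they yield exactness of an auxiliary problem, whose minimizers must then be transferred to and from (4). Finally, the hypothesis on $\mathcal X$ is reduced to a verifiable one about the Frobenius norm. This last layer uses a description of all best low-rank approximations, symmetric gauge functions, Mirsky's inequality [12] and the inequality of Yue and So [17].

Our proof rests on two observations.

* Exactness only requires that each point can be moved to a feasible point at a cost of at most $L$ times its penalty. Truncation gives this bound for (4) directly, and (3) is the diagonal case.
* A best approximation in the Frobenius norm minimizes each singular value of the residual separately. It is therefore best for every non-decreasing $\phi$, and the four tools just listed are unnecessary.

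The ingredients are classical. The argument of Section 2 is the usual one for exact penalties; see Clarke [4, Proposition 2.4.3], also [3, 16], and [2, Theorem 3.1] for rank constraints. Lemma 3.2 is a case of Weyl's inequality [7, Theorem 3.3.16], for which we include the standard proof. It is a known route to the Eckart–Young–Mirsky theorem; see [8], and [13] for approximations that are best in many norms at once. The equality in (14) below already occurs as an intermediate step in [11, equation (32)]. Our contribution is to show that these few steps suffice.

Section 2 contains the general penalty argument. Section 3 applies it to rank constraints, and Section 4 reads off the cardinality case. Section 5 matches our statements with those of [11].

### 1.1 Notations

For a vector $x$, we write $\|x\|_0$ for the number of its nonzero entries, $\|x\|$ for its Euclidean norm, and $|x|_{[i]}$ for the $i$th largest of $|x_1|,\dots,|x_n|$. The singular values of $X\in\mathbb R^{m\times n}$ are $\sigma_1(X)\ge\dots\ge\sigma_q(X)$, and we set $\sigma_i(X)=0$ for $i>q$. The spectral, Frobenius and nuclear norms are $\|X\|=\sigma_1(X)$, $\|X\|_F=(\sum_i\sigma_i(X)^2)^{1/2}$ and $\|X\|_*=\sum_i\sigma_i(X)$. Empty sums are zero. A Lipschitz-type condition on a set includes the requirement that the function be finite there.

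## 2 A general penalization result

Let $\Omega$ be a subset of a normed space, $h:\Omega\to\mathbb R\cup\{\infty\}$ and $P:\Omega\to[0,\infty)$. Put $C=\{u\in\Omega:P(u)=0\}$ and consider

$$\min_{u\in C}\ h(u), \tag{5}$$

$$\min_{u\in\Omega}\ H_\lambda(u):=h(u)+\lambda P(u). \tag{6}$$

**Theorem 2.1.** *Let $T:\Omega\to C$ be any map, let $L>0$, and consider the inequality*

$$h(T(u))\le h(u)+LP(u). \tag{7}$$

*(i) If (7) holds on $\Omega$ and $\lambda\ge L$, then every global minimizer of (5) is a global minimizer of (6).*

*(ii) If (7) holds on $\Omega$, $h$ is finite and $\lambda>L$, then every global minimizer of (6) is a global minimizer of (5).*

*(iii) Let $u^*$ be a local minimizer of (5). If (7) holds for $u\in\Omega$ near $u^*$, and $T(u)\to u^*$ whenever $u\to u^*$ in $\Omega$, then $u^*$ is a local minimizer of (6) for every $\lambda\ge L$.*

*Proof.* Let $u^*$ be the minimizer of (5) in (i) or (iii). Since $T(u)\in C$,

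$$H_\lambda(u^*)=h(u^*)\le h(T(u))\le h(u)+LP(u)\le H_\lambda(u).$$

This holds for all $u\in\Omega$ in case (i), and for all $u\in\Omega$ near $u^*$ in case (iii).

For (ii), let $u$ minimize (6). Then

$$h(u)+\lambda P(u)\le H_\lambda(T(u))=h(T(u))\le h(u)+LP(u).$$

As $\lambda>L$, we get $P(u)=0$, that is, $u\in C$. Since $H_\lambda=h$ on $C$, the point $u$ minimizes (5). ∎

The next corollary recovers the abstract results [11, Theorems 2.1 and 2.2]. It is not needed later.

**Corollary 2.2.** *Let $P(u)=\min_{v\in\Omega'}\Psi(u,v)$ for some set $\Omega'$ and function $\Psi\ge0$. For every $u\in\Omega$, assume that this minimum is attained in $\Omega\cap\Omega'$, and that $P(u)=0$ exactly when $u\in\Omega'$.*

*(a) If $|h(u)-h(v)|\le L\Psi(u,v)$ for all $u,v\in\Omega$, then the conclusions of Theorem 2.1(i) and (ii) hold.*

*(b) Suppose this bound holds for $u,v\in\Omega$ near a local minimizer $u^*$ of (5). Suppose also that, for sequences in $\Omega$, $\Psi(u_k,v_k)\to0$ is equivalent to $\|u_k-v_k\|\to0$. Then the conclusion of Theorem 2.1(iii) holds.*

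*Proof.* Let $T(u)\in\Omega\cap\Omega'=C$ attain the minimum. The bound on $h$ at the pair $(u,T(u))$ gives (7). In (b), $u\to u^*$ implies $\Psi(u,T(u))\le\Psi(u,u^*)\to0$. Hence $T(u)\to u^*$, and the bound applies to this pair for $u$ near $u^*$. ∎

## 3 Exact penalization for the rank constrained problem

We use the same standing assumption on the regularizer as [11, Assumption 3].

**Assumption 1.** *$\phi:[0,\infty)\to[0,\infty)$ is non-decreasing and vanishes exactly at $0$.*

To cover vectors at the same time, let $\mathcal U$ be either $\mathbb R^{m\times n}$ or the space of diagonal $n\times n$ matrices, and let $\mathcal X\subseteq\mathcal U$. Write

$$K=\{Y\in\mathcal U:\operatorname{rank}(Y)\le r\},\qquad \Phi(X)=\sum_{i=1}^q\phi(\sigma_i(X)),\qquad P(X)=\sum_{i=r+1}^q\phi(\sigma_i(X)).$$

By Assumption 1, the zero set of $P$ in $\mathcal U$ is $K$. Thus (2) and (4) are (5) and (6) with $\Omega=\mathcal X$ and $h=g$.

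For $X\in\mathcal U$, take a singular value decomposition $X=\sum_{i=1}^q\sigma_i(X)u_iv_i^T$, using signed coordinate vectors in the diagonal case. The *truncation* $X_r$ is obtained by deleting the terms with $i>r$. It need not lie in $\mathcal X$, but it satisfies

$$X_r\in K,\qquad \sigma_i(X-X_r)=\sigma_{r+i}(X)\quad(i\ge1). \tag{8}$$

In particular, $\Phi(X-X_r)=P(X)$.

**Theorem 3.1.** *Let Assumption 1 hold, and suppose that*

$$\mathcal X\cap\operatorname*{Argmin}_{Y\in K}\Phi(X-Y)\ne\emptyset\qquad\forall X\in\mathcal X. \tag{9}$$

*Let $D\subseteq\mathcal X$ and $L>0$ satisfy*

$$|g(X)-g(Y)|\le L\,\Phi(X-Y)\qquad\forall X,Y\in D. \tag{10}$$

*(i) If $D=\mathcal X$ and $\lambda\ge L$, then every global minimizer of (2) is a global minimizer of (4).*

*(ii) If $D=\mathcal X$ and $\lambda>L$, then every global minimizer of (4) is a global minimizer of (2).*

*(iii) If $D$ is a neighborhood in $\mathcal X$ of a local minimizer $X^*$ of (2), $\phi$ is right continuous at $0$, and $\lambda\ge L$, then $X^*$ is a local minimizer of (4).*

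*Proof.* Choose $T(X)$ in the intersection (9). Since $X_r\in K$, we have $\Phi(X-T(X))\le\Phi(X-X_r)=P(X)$. By (10),

$$g(T(X))\le g(X)+LP(X)\qquad\text{whenever } X,T(X)\in D. \tag{11}$$

Theorem 2.1 now gives (i) and (ii).

In (iii) we also have $X^*\in K$. So, as $X\to X^*$ in $\mathcal X$,

$$\phi(\|X-T(X)\|)\le\Phi(X-T(X))\le\Phi(X-X^*)\le q\,\phi(\|X-X^*\|)\to0.$$

For any $\eta>0$, the left side is eventually below $\phi(\eta)>0$, which forces $\|X-T(X)\|<\eta$. Hence $T(X)\to X^*$. Therefore (11) applies to all $X\in\mathcal X$ near $X^*$, and Theorem 2.1(iii) finishes the proof. ∎

**Remark 1** With $\mathcal U=\mathbb R^{m\times n}$, parts (i) and (ii) are [11, Theorem 4.1]. Part (iii) contains [11, Theorem 4.9], which also asks $\phi$ to be strictly increasing near $0$. The proof of (ii) in [11] begins by choosing a global minimizer of an auxiliary problem. The proof above requires no minimizer to exist other than the given one.

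It remains to replace (9) by a condition that is independent of $\phi$ and easy to check. One lemma suffices.

**Lemma 3.2** (Weyl). *If $X,Y\in\mathbb R^{m\times n}$ and $\operatorname{rank}(Y)\le r$, then*

$$\sigma_{r+i}(X)\le\sigma_i(X-Y)\qquad(i\ge1). \tag{12}$$

*Proof.* We may assume $r+i\le q$. Let $E$ be the span of the first $r+i$ right singular vectors of $X$. Ask that $Yz=0$ and that $z$ be orthogonal to the first $i-1$ right singular vectors of $X-Y$. These are at most $r+i-1$ independent linear conditions, so some unit vector $z\in E$ meets them. Then

$$\sigma_{r+i}(X)\le\|Xz\|=\|(X-Y)z\|\le\sigma_i(X-Y).\qquad∎$$

**Proposition 3.3.** *For every non-decreasing $\phi$, condition (9) follows from*

$$\mathcal X\cap\operatorname*{Argmin}_{Y\in K}\|X-Y\|_F\ne\emptyset\qquad\forall X\in\mathcal X. \tag{13}$$

*Proof.* Let $\bar Y$ lie in the intersection (13). By (8),

$$\sum_i\sigma_i(X-\bar Y)^2\le\|X-X_r\|_F^2=\sum_i\sigma_{r+i}(X)^2.$$

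By (12), each term on the left is at least the corresponding term on the right, so the terms are equal. Using (12) again,

$$\sigma_i(X-\bar Y)=\sigma_{r+i}(X)\le\sigma_i(X-Y)\qquad\forall Y\in K,\ i\ge1. \tag{14}$$

Apply $\phi$ and sum over $i\le q$ to get $\Phi(X-\bar Y)\le\Phi(X-Y)$. ∎

**Remark 2** Propositions 4.3 and 4.4 of [11] reach this conclusion in two cases: when a strictly increasing function of $\sum_i\phi(|x_i|)$ is a norm, and when $\phi$ is concave. Both are covered, since a nonnegative concave function on $[0,\infty)$ is non-decreasing. So is $\phi(t)=\min(t^2,1)$, which belongs to neither case.

Under Assumption 1, relations (8) and (12) also give

$$\min_{Y\in K}\Phi(X-Y)=P(X).$$

Footnote 5 of [11] states that this identity fails in general for matrices, and this is the reason for the auxiliary problem there. In fact it always holds. Its vector version appears in [1, Section 2.4] and [11, equation (16)].

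**Corollary 3.4.** *Theorem 3.1 remains true with (13) in place of (9). In that case, part (iii) needs no continuity of $\phi$.*

*Proof.* Choose $T(X)$ in the intersection (13). By (14) it lies in the intersection (9). Continuity was used only to show that $T(X)\to X^*$. This now follows from (14) with $i=1$ and $Y=X^*$, which gives $\|X-T(X)\|\le\|X-X^*\|$. ∎

Finally, as in [11], ordinary Lipschitz continuity implies (10).

**Corollary 3.5.** *Let Assumption 1 and (13) hold. Suppose that, for some $L_g>0$ and $R\in(0,\infty)$,*

$$|g(X)-g(Y)|\le L_g\|X-Y\|_*,\qquad\|X-Y\|\le R\qquad\forall X,Y\in D.$$

*If $\liminf_{t\to0^+}\phi(t)/t>0$, then $M=\inf_{0<t\le R}\phi(t)/t$ is positive, and statements (i)–(iii) of Theorem 3.1 hold with $L=L_g/M$. For $\phi(t)=t$ they hold with $L=L_g$, and no bound $R$ is needed.*

*Proof.* The ratio $\phi(t)/t$ is bounded away from zero on some interval $(0,\delta]$ with $\delta\le R$, and is at least $\phi(\delta)/R$ on $[\delta,R]$. Thus $M>0$. For $X,Y\in D$, all singular values of $X-Y$ lie in $[0,R]$, so $M\|X-Y\|_*\le\Phi(X-Y)$ and (10) holds. If $\phi(t)=t$, then $\Phi=\|\cdot\|_*$ and (10) is immediate. Apply Corollary 3.4. ∎

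## 4 Exact penalization for the cardinality constrained problem

The vector theorems are the diagonal case of Section 3.

**Theorem 4.1.** *Let Assumption 1 hold. Suppose that $S$ satisfies one of the two conditions*

$$S\cap\operatorname*{Argmin}_{\|y\|_0\le s}\sum_{i=1}^n\phi(|x_i-y_i|)\ne\emptyset\qquad\forall x\in S, \tag{15}$$

$$S\cap\operatorname*{Argmin}_{\|y\|_0\le s}\|x-y\|\ne\emptyset\qquad\forall x\in S. \tag{16}$$

*Let $D\subseteq S$ and $L>0$ satisfy $|f(x)-f(y)|\le L\sum_{i=1}^n\phi(|x_i-y_i|)$ for all $x,y\in D$.*

*(i) If $D=S$ and $\lambda\ge L$, then every global minimizer of (1) is a global minimizer of (3).*

*(ii) If $D=S$ and $\lambda>L$, then every global minimizer of (3) is a global minimizer of (1).*

*(iii) Let $D$ be a neighborhood in $S$ of a local minimizer $x^*$ of (1). If (16) holds or $\phi$ is right continuous at $0$, then $x^*$ is a local minimizer of (3) for every $\lambda\ge L$.*

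*Proof.* Let $\mathcal U$ be the space of diagonal matrices, put $r=s$, and identify $x$ with $X=\operatorname{Diag}(x)$. Then

$$\sigma_i(X)=|x|_{[i]},\qquad\operatorname{rank}(X)=\|x\|_0,\qquad\|X\|_F=\|x\|,\qquad\Phi(X)=\sum_{i=1}^n\phi(|x_i|).$$

Thus (1), (3), (15) and (16) become (2), (4), (9) and (13). Apply Theorem 3.1 and Corollary 3.4. ∎

**Remark 3** Under the same identification, Proposition 3.3 says that (16) implies (15). Corollary 3.5 holds for vectors with $\|\cdot\|_1$ and $\|\cdot\|_\infty$ in place of the nuclear and spectral norms.

## 5 Concluding remarks

All the exactness results of [11] have been derived, with their original thresholds, from inequality (7), the truncation identity (8) and the dimension count (12). The correspondence is as follows.

| Result in [11] | Proved here as |
|---|---|
| Theorems 2.1, 2.2 | Corollary 2.2 |
| Theorems 3.1, 3.6; Corollaries 3.3, 3.4, 3.7 | Theorem 4.1 |
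| Proposition 3.2; Corollaries 3.5, 3.8 | Remark 3 |
| Theorems 4.1, 4.9 | Theorem 3.1 |
| Propositions 4.3, 4.4 | Proposition 3.3 |
| Corollaries 4.5–4.7, 4.10–4.12 | Corollary 3.4 |
| Corollaries 4.8, 4.13 | Corollary 3.5, with $R$ the diameter of $\mathcal X$, or $R=2\epsilon$ for a ball of radius $\epsilon$ |

The one remaining result of [11], Lemma 4.2, describes all best low-rank approximations. It served there only to verify (9), and we neither use nor reprove it. Our argument also dispenses with closedness of the constraint sets, solvability of the constrained problem, and any concavity, norm or strict monotonicity condition on $\phi$.
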